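# Sharp Performance Guarantees for Reinforcement Learning with Guidance from a Behavior Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

The LOGO algorithm of Rengarajan et al. (2022) alternates a trust region improvement step of KL radius $\delta$ with a guidance step of radius $\delta_k$ toward a sub-optimal behavior policy. Its performance guarantee bounds the two steps separately and, after a necessary correction, allows a loss of order $\sqrt\delta+\sqrt{\delta_k}$ per iteration. We determine the worst-case loss of the exact iteration on finite Markov decision processes up to universal constants, jointly in both radii and the horizon. For a fixed horizon, the loss is of order $\delta_k^2/\delta$ when $\delta_k\le\delta$, and a term $\sqrt{\delta_k}-\sqrt\delta$ appears when $\delta_k>\delta$. The same threshold governs convergence. Suppose that the initial distribution, initial policy and behavior policy have full support, that $\delta$ is small, and that $\delta_k=\rho\delta$ is never decayed. If $\rho<1$, the return increases monotonically to the optimum. If $\rho\ge1$, the algorithm can remain at the behavior policy forever.

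## 1 Introduction

A reinforcement learning (RL) agent with sparse rewards may explore for a long time before it receives useful feedback. An existing behavior policy can shorten this phase, but following it too closely passes its mistakes on to the agent. Learning Online with Guidance Offline (LOGO), due to Rengarajan et al. (2022), manages this tension with two trust regions. Each iteration takes a step of trust region policy optimization (TRPO) (Schulman et al., 2015) with radius $\delta$, and then moves toward the behavior policy within a radius $\delta_k$.

The main theorem of that paper bounds the change in return over one iteration from below. It adds separate bounds for the two steps, so even the TRPO step is counted as a possible loss. How much return can an iteration really lose? Must the guidance be switched off for the agent to become optimal?

We answer both questions by analyzing the steps together. The TRPO step tilts the policy exponentially in the direction of the advantage function. To do harm, the guidance step must first spend part of its KL budget undoing this tilt. The difficulty is that this cost is a KL divergence in the opposite direction from the TRPO constraint, and is averaged over the states visited by a different policy.

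We obtain four results. (i) For every behavior policy, we bound the loss of an iteration in terms of either the size of the advantages or the size of the rewards. The bounds are quadratic in $\delta_k$ for $\delta_k\le\delta$. (ii) We prove matching lower bounds for all radii in $(0,1]$ and all discount factors $\gamma\ge1/2$. (iii) We give a condition for strict improvement, and we replace the TRPO penalty in the original guarantee for a helpful behavior policy by a gain. (iv) We prove convergence under guidance that never decays, with a sharp threshold at $\delta_k/\delta=1$.

### 1.1 Related Work

**Learning from Demonstration:** The closest result is Theorem 1 of Rengarajan et al. (2022), restated in Section 3.2. Kang et al. (2018) add an imitation penalty to the objective, and Jing et al. (2020) show that such a penalty can bias the solution when demonstrations are imperfect. Cheng et al. (2018) analyze a method that imitates first and then switches to policy gradients. Our convergence result allows guidance to continue forever.

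**Policy Improvement Bounds:** The classical bounds are due to Kakade and Langford (2002), Schulman et al. (2015) and Achiam et al. (2017). Li et al. (2025) improve their horizon dependence for sequence models using the KL chain rule. Among two-step methods, Yang et al. (2020) bound the loss of a TRPO step followed by a projection by a term of order $\sqrt\delta$, and Liu et al. (2026) combine separate bounds for offline and online phases. Exponential tilting by the advantage is known not to decrease the return (Agarwal et al., 2021). Combining that fact with the standard bounds gives LOGO a loss of order $\sqrt{\delta_k}$, the best guarantee we know how to extract from earlier work. We improve this to the optimal order $\delta_k^2/\delta$ for $\delta_k\le\delta$.

**Convergence of Policy Optimization:** Shani et al. (2020) and Agarwal et al. (2021) prove global convergence of mirror descent updates with prescribed step sizes and no guidance. We use their KL potential, which goes back to Even-Dar et al. (2009). In our setting a constraint determines the step size, and guidance can reverse part of every step.

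## 2 Preliminaries and Problem Setting

### 2.1 Preliminaries

We consider a finite Markov decision process (MDP) with reward $R$, transition kernel $P$, initial distribution $\mu$ and discount factor $\gamma\in(0,1)$. Action sets may depend on the state. Put $H=1/(1-\gamma)$ and $R_{\max}=\max_{s,a}|R(s,a)|$.

A policy $\pi$ has action distribution $\pi_s$ at state $s$ and return $J(\pi)=\mathbb E_\pi\sum_t\gamma^tR(s_t,a_t)$. Its value, action-value and advantage functions are $V^\pi$, $Q^\pi$ and $A^\pi=Q^\pi-V^\pi$. Its visitation distribution is $d^\pi(s)=(1-\gamma)\sum_t\gamma^t\mathbb P_\pi(s_t=s)$.

**Definitions and Notations:** For distributions $x,y$, let
$$\mathrm{KL}(x,y)=\sum x\log\frac xy,\qquad \mathrm{TV}(x,y)=\frac12\sum|x-y|,\qquad h^2(x,y)=\sum(\sqrt x-\sqrt y)^2 .$$
For policies, let $D^{\pi}_{\rm KL}(\pi',\pi'')=\mathbb E_{s\sim d^\pi}\mathrm{KL}(\pi'_s,\pi''_s)$ and $D^{\max}_{\rm KL}(\pi',\pi'')=\max_s\mathrm{KL}(\pi'_s,\pi''_s)$. For an iterate $\pi_k$, define
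$$\epsilon_k=\max_{s,a}|A^{\pi_k}(s,a)|,\qquad \sigma_k=\tfrac12\max_{s,a,a'}\big(A^{\pi_k}(s,a)-A^{\pi_k}(s,a')\big).$$
Then $\epsilon_k/2\le\sigma_k\le\min\{\epsilon_k,HR_{\max}\}$. We write $x_+=\max\{x,0\}$.

### 2.2 Problem Setting

The learner is given a behavior policy $\pi_{\rm b}$, which may be arbitrarily poor. The following assumption of Rengarajan et al. (2022) is used only in Theorem 1(iv).

**Assumption 1.** There is $\beta>0$ such that $\mathbb E_{a\sim\pi_{{\rm b},s}}A^{\pi_{k+1/2}}(s,a)\ge\beta$ for every $s$.

We study the exact algorithm: advantages are known, and both steps optimize over all stationary policies, with arbitrary tie-breaking.

## 3 Algorithm and Performance Guarantee

### 3.1 Algorithm

An iteration of LOGO with radii $\delta,\delta_k\in(0,1]$ has two steps.

**Step 1: Policy Improvement:**
$$\pi_{k+1/2}\in\arg\max_\pi\ \mathbb E_{s\sim d^{\pi_k},\,a\sim\pi_s}A^{\pi_k}(s,a)\quad\text{s.t.}\quad D^{\pi_k}_{\rm KL}(\pi,\pi_k)\le\delta. \tag{1}$$

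**Step 2: Policy Guidance:**
$$\pi_{k+1}\in\arg\min_\pi\ D^\pi_{\rm KL}(\pi,\pi_{\rm b})\quad\text{s.t.}\quad D^{\max}_{\rm KL}(\pi,\pi_{k+1/2})\le\delta_k. \tag{2}$$

### 3.2 Performance Guarantee

Let $G_k=J(\pi_{k+1})-J(\pi_k)$ and $D_k=D^{\pi_{k+1}}_{\rm KL}(\pi_{k+1},\pi_{\rm b})$. Theorem 1 of Rengarajan et al. (2022) states the following bounds, with and without Assumption 1 respectively:
$$G_k\ge-\gamma H^2\epsilon_k\sqrt{2\delta}+H\beta-H\epsilon_{k+1/2}\sqrt{2D_k}, \tag{3}$$
$$G_k\ge-\gamma H^2\epsilon_k\sqrt{2\delta}-3H^2R_{\max}\delta_k. \tag{4}$$
The proof of (4) treats the KL radius as a total variation radius. It establishes (4) with $\sqrt{\delta_k/2}$ in place of $\delta_k$, and Remark 3 shows that a correction is necessary.

From now on, write $p=\pi_k$, $q=\pi_{k+1/2}$, $A=A^p$ and $\mathcal S_+=\{s:d^p(s)>0\}$. The form of $q$ is well known (Peters et al., 2010; Abdolmaleki et al., 2018).

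**Proposition 1.** One of the following holds.

- *Greedy step:* for all $s\in\mathcal S_+$, $q_s$ is supported on the maximizers of $A(s,\cdot)$ over the support of $p_s$.
- *Regular step:* $D^p_{\rm KL}(q,p)=\delta$, and there is $\lambda_k\in(0,\infty)$ with $q_s(a)\propto p_s(a)e^{\lambda_kA(s,a)}$ for all $s\in\mathcal S_+$.

In the next two lemmas, the step is regular, $\sigma\ge\sigma_k$ is arbitrary, and $\pi$ is any policy with $D^{\max}_{\rm KL}(\pi,q)\le\eta$. We set
$$u=\lambda_k\sigma,\qquad z=D^\pi_{\rm KL}(p,q).$$

**Lemma 1.** For every $v\ge0$,
$$J(\pi)-J(p)\ge-H\sigma\,\frac{\eta-z+v^2/2}{u+v}. \tag{5}$$

*Remark 1.* Taking $v=0$ shows that an iteration can lose return only if $\eta>z$. Thus $z$ is the cost of undoing the TRPO step. It can be much smaller than $\delta$, because KL divergence is asymmetric and because $\pi$ may avoid the states where TRPO spent its budget. The next lemma controls both effects.

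**Lemma 2.** Let $F=\max_{s\in\mathcal S_+}\mathbb E_p[\sum_t\gamma^t\mathrm{KL}(q_{s_t},p_{s_t})\mid s_0=s]$. Then
$$\sqrt\delta\le\sqrt{(1+2u)z}+2\sqrt F\,(\sqrt z+\sqrt\eta), \tag{6}$$
and $H\delta\le F\le H\min\{u^2/2,\,2u\}$. If $\sigma=HR_{\max}$, then also $F\le u^2e^{2u}/2$.

To state the main result, let $m=\min\{1,H\eta\}$ and $\nu=\min\{\delta,\eta\}$, and define
$$\Psi(\delta,\eta)=\nu\min\Big\{\frac m\delta,\sqrt{\frac m\delta}\Big\},\qquad L_A(\delta,\eta)=(\sqrt{2\eta}-\sqrt{2\delta})_++\Psi(\delta,\eta),$$
$$L_R(\delta,\eta)=\min\Big\{1,\ \sqrt H(\sqrt\eta-\sqrt\delta)_++\frac{H\nu}{\delta/m+\log(2+H\delta/m)}\Big\}.$$

**Theorem 1.** For every MDP, every $\pi_k$ and every $\pi_{\rm b}$, the iteration (1)–(2) has the following properties.

(i) In terms of the advantages,
$$G_k\ge-H\sigma_k\min\Big\{\sqrt{2\delta+2\delta_k}-\sqrt{2\delta},\ \ (\sqrt{2\delta_k}-\sqrt{2\delta})_++66\,\Psi(\delta,\delta_k)\Big\}. \tag{7}$$

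(ii) In terms of the rewards,
$$G_k\ge-HR_{\max}\min\big\{\sqrt{2H\delta_k},\ 126\,L_R(\delta,\delta_k)\big\}. \tag{8}$$

(iii) After a greedy step, $G_k\ge0$. After a regular step, put $\kappa_k=1+51H\lambda_k\sigma_k$. If $\delta_k\le\delta/\kappa_k$, then
$$G_k\ge\frac H{\lambda_k}\Big(\frac\delta{\kappa_k}-\delta_k\Big)\ge0 .$$

(iv) Under Assumption 1, with the first term read as zero for a greedy step,
$$G_k\ge\frac{H\delta}{\lambda_k\kappa_k}+H\beta-H\sigma_{k+1/2}\sqrt{2D_k}.$$

*Remark 2.* Part (iv) implies (3). The first entry of the minimum in (7) implies the corrected form of (4). For $\delta_k\le\delta$, the second entry bounds the loss by $66\sigma_k$ times
$$\frac{H^2\delta_k^2}{\delta}\ \text{ if }H\delta_k\le\delta,\qquad \frac{(H\delta_k)^{3/2}}{\sqrt\delta}\ \text{ if }\delta\le H\delta_k\le1,\qquad \frac{H\delta_k}{\sqrt\delta}\ \text{ if }H\delta_k\ge1 .$$
The condition in (iii) uses only quantities available before the guidance step.

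### 3.3 Optimality of the Guarantee

Fix $\gamma$, $\delta$ and $\delta_k=\eta$. Let $W_A(\delta,\eta)$ and $W_R(\delta,\eta)$ be the suprema of $-G_k/(H\sigma_k)$ and $-G_k/(HR_{\max})$ over all MDPs, all $\pi_k$ with $\sigma_k>0$, and all $\pi_{\rm b}$.

**Theorem 2.** There is a universal $c>0$ such that, for all $\gamma\in[1/2,1)$ and $\delta,\eta\in(0,1]$,
$$L_A/73\le W_A\le66L_A,\qquad cL_R\le W_R\le126L_R .$$
Moreover, $W_A\ge e^{-2\eta}(\sqrt{2\eta}-\sqrt{2\delta})_+$, so the coefficient of this term in (7) is optimal. The lower bounds need at most four states and three actions per state, with $\pi_k$ and $\pi_{\rm b}$ of full support.

*Remark 3.* With $\gamma=1/2$, $\delta=10^{-6}$ and $\delta_k=10^{-2}$, Instance 1 of Appendix B.4 loses more than $0.27$. The printed bound (4) allows less than $0.13$.

*Remark 4.* The original argument also applies to restricted policy classes, whereas ours uses optimization over all policies. Some such requirement is necessary. In a one-state problem, let the class consist of $\pi_k$ and a worse policy $\pi_{\rm b}$ within radius $\delta_k$. Step 1 does not move, and Step 2 can lose order $\sqrt{\delta_k}$.

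## 4 Convergence under Persistent Guidance

The worst-case instances of Theorem 2 depend on the radii. We now fix the instance and follow the whole run. In this section $\mu$, $\pi_0$ and $\pi_{\rm b}$ have full support, and $\delta_k\le\eta\le\delta$ for all $k$. Let $\mu_{\min}$ and $b$ be the smallest entries of $\mu$ and $\pi_{\rm b}$, and put
$$\omega=\log(1+b^{-H}\sqrt\eta),\qquad \chi=\frac{e^{-\omega}}{1+H^2\sqrt{2\delta}/\mu_{\min}} .$$
Note that $\chi\to1$ as $\delta\to0$.

Guidance toward a fixed policy cannot greatly reduce the probability of any action.

**Lemma 3.** For all $s$ and $a$, $\ \pi_{k+1,s}(a)\ge e^{-\omega}\,\pi_{k+1/2,s}(a)$.

This one-sided bound is enough to overcome the asymmetry of KL divergence, however large the TRPO tilt is.

**Lemma 4.** Let $p,q,x$ be distributions such that $p$ and $q$ have the same support and $x\ge cq$ for some $c\in(0,1]$. Then
$$\mathrm{KL}(x,p)+\mathrm{KL}(p,q)\ge c\,\mathrm{KL}(q,p).$$

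Fix a deterministic optimal policy $\pi^\star$, and define
$$\Delta_k=J(\pi^\star)-J(\pi_k),\qquad \sigma=\sup_k\sigma_k,$$
$$M=H\max_s\frac{d^{\pi^\star}(s)}{\mu(s)},\qquad \Phi_k=D^{\pi^\star}_{\rm KL}(\pi^\star,\pi_k).$$
Let $\Gamma$ be the smallest positive value of $-A^{\pi^\star}(s,a)$, or $\infty$ if there is none.

**Theorem 3.** (i) If $\eta<\chi\delta$, then $J(\pi_k)$ is nondecreasing, and for every $K\ge1$,
$$\Delta_K\le2H\sigma\Big[M\delta+\frac{\Phi_0+K(M\delta+\omega)}{K^2(\chi\delta-\eta)}\Big]. \tag{9}$$
If in addition $2H^2R_{\max}M\delta<\mu_{\min}\Gamma$, then $\Delta_K\to0$.

(ii) If $\eta\le\delta/3$ and $K\ge\delta/(H\eta^2)$, then
$$\min_{k<K}\Delta_k\le H\sigma\Big[2M\delta+\frac{918H\eta}{\delta}\Big(\frac{\Phi_0}K+M\delta+\omega\Big)\Big]. \tag{10}$$

**Corollary 1.** Let $\delta_k=\rho\delta$ for all $k$. If $\rho<1$, then on every instance of this section, $J(\pi_k)$ increases to $J(\pi^\star)$ for all sufficiently small $\delta$. If $\rho\ge1$, there is a fixed one-state instance with a sub-optimal $\pi_{\rm b}$ on which, for all sufficiently small $\delta$, $\pi_k=\pi_{\rm b}$ for every $k$.

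*Remark 5.* The condition in Theorem 3(i) can require radii exponentially small in $H$. Part (ii) has polynomial dependence on $H$, since $\omega\le1+H\log(1/b)$. In the Hopper-v2 experiments of Rengarajan et al. (2022), the initial guidance radius is at least $\delta$, and performance stays near that of the behavior policy when the radius is not decayed. This is consistent with Corollary 1, although the corollary does not cover their neural implementation.

## 5 Conclusion

We determined the worst-case loss of an exact LOGO iteration up to universal constants. The improvement step offsets the first-order harm of any guidance step of smaller radius. The ratio $\delta_k/\delta=1$ is the threshold both for the one-step loss and, at small radii, for convergence to the optimum. Sample-based versions of these guarantees remain open.

## References

A. Abdolmaleki, J. T. Springenberg, Y. Tassa, R. Munos, N. Heess, and M. Riedmiller. Maximum a posteriori policy optimisation. *ICLR*, 2018.

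J. Achiam, D. Held, A. Tamar, and P. Abbeel. Constrained policy optimization. *ICML*, 2017.

A. Agarwal, S. Kakade, J. Lee, and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.

M. G. Azar, R. Munos, and H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.

C.-A. Cheng, X. Yan, N. Wagener, and B. Boots. Fast policy learning through imitation and reinforcement. *UAI*, 2018.

E. Even-Dar, S. Kakade, and Y. Mansour. Online Markov decision processes. *Mathematics of Operations Research*, 2009.

D. Foster, S. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

D. Foster, Y. Han, J. Qian, and A. Rakhlin. Online estimation via offline estimation: An information-theoretic framework. arXiv:2404.10122, 2024.

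T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. *APPROX-RANDOM*, 2009.

M. Jing, X. Ma, W. Huang, F. Sun, C. Yang, B. Fang, and H. Liu. Reinforcement learning from imperfect demonstrations under soft expert guidance. *AAAI*, 2020.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

B. Kang, Z. Jie, and J. Feng. Policy optimization with demonstrations. *ICML*, 2018.

Y. Li, J. Liu, J. Xu, Y. Tong, Z. Li, Q. Liu, and B. Wang. Trust region masking for long-horizon LLM reinforcement learning. arXiv:2512.23075, 2025.

Q. Liu, Z. Jiang, J. R. Waite, A. Balu, C. Fleming, and S. Sarkar. COOPO: Cyclic offline-online policy optimization algorithm. arXiv:2605.18675, 2026.

J. Peters, K. Mülling, and Y. Altün. Relative entropy policy search. *AAAI*, 2010.

D. Rengarajan, G. Vaidya, A. Sarvesh, D. Kalathil, and S. Shakkottai. Reinforcement learning with sparse rewards using guidance from offline demonstration. *ICLR*, 2022. arXiv:2202.04628.

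I. Sason and S. Verdú. $f$-divergence inequalities. *IEEE Transactions on Information Theory*, 2016.

J. Schulman, S. Levine, P. Abbeel, M. Jordan, and P. Moritz. Trust region policy optimization. *ICML*, 2015.

L. Shani, Y. Efroni, and S. Mannor. Adaptive trust region policy optimization: Global convergence and faster rates for regularized MDPs. *AAAI*, 2020.

T.-Y. Yang, J. Rosca, K. Narasimhan, and P. Ramadge. Projection-based constrained policy optimization. *ICLR*, 2020.

## Appendix A: Useful Technical Results

We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, the bound $h^2\le\mathrm{KL}$, and the Donsker–Varadhan inequality $\mathbb E_xf\le\mathrm{KL}(x,y)+\log\mathbb E_ye^f$. We also use the performance difference lemma (PDL) and a bound on visitation distributions.

**Lemma 5** (Kakade and Langford, 2002; Achiam et al., 2017, Lemma 3). For any policies $\pi$ and $p$,
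$$J(\pi)-J(p)=H\,\mathbb E_{s\sim d^\pi,a\sim\pi_s}A^p(s,a),\qquad \|d^\pi-d^p\|_1\le2\gamma H\,\mathbb E_{s\sim d^p}\mathrm{TV}(\pi_s,p_s).$$

Comparisons of the following kind are standard (see Sason and Verdú, 2016).

**Lemma 6.** If $x,y$ have the same support and $\log(x/y)\le B$ on it, then $\mathrm{KL}(x,y)\le(1+B)\,\mathrm{KL}(y,x)$.

*Proof.* Necessarily $B\ge0$. With $\ell=\log(x/y)$, the two divergences are $\mathbb E_y[\ell e^\ell-e^\ell+1]$ and $\mathbb E_y[e^\ell-1-\ell]$. It suffices to show
$$\ell e^\ell-e^\ell+1\le(1+\ell_+)(e^\ell-1-\ell).$$
The right side minus the left is $2(e^\ell-1-\ell-\ell^2/2)\ge0$ for $\ell\ge0$. For $\ell\le0$ it is $\ell^2\int_0^1(1-2t)e^{t\ell}dt\ge0$. ∎

The next lemma is a discounted version of the Hellinger change of measure of Foster et al. (2021), which is usually obtained from Hellinger subadditivity (Jayram, 2009; Foster et al., 2024). We give a direct proof.

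**Lemma 7.** Let $p,\pi$ be policies and $f\ge0$ a function on states. Let $U(s)=\mathbb E_p[\sum_t\gamma^tf(s_t)\mid s_0=s]$ and $F=\max_sU(s)$. Then
$$\sqrt{\mathbb E_{d^p}f}\le\sqrt{\mathbb E_{d^\pi}f}+2\sqrt{F\,\mathbb E_{s\sim d^\pi}h^2(\pi_s,p_s)} .$$

*Proof.* Assume $F>0$. Fix $t>0$, and let $c=F(1+1/t)$ and $\phi(w)=c^2/(c-w)-c$. On $[0,F]$ the function $\phi$ is convex and increasing, with $\phi(0)=0$, $\phi(w)\ge w$ and $\phi'\le(1+t)^2$.

Fix $s$, write $h_s=h(\pi_s,p_s)$, and let $s'$ be the next state. By Cauchy–Schwarz over $(a,s')$,
$$1-h_s^2\le(1-h_s^2/2)^2\le\mathbb E_p[c-U(s')]\ \mathbb E_\pi\frac1{c-U(s')} .$$
Hence $\phi(\mathbb E_pU(s'))\le\mathbb E_\pi\phi(U(s'))+c^2h_s^2/(c-F)$, where $c^2/(c-F)=(1+t)^2F/t$. Since $U(s)=f(s)+\gamma\mathbb E_pU(s')$,
$$\phi(U(s))\le(1+t)^2f(s)+\gamma\phi(\mathbb E_pU(s'))\le(1+t)^2\big(f(s)+Fh_s^2/t\big)+\gamma\mathbb E_\pi\phi(U(s')).$$
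Put $x=\mathbb E_{d^\pi}f$ and $y=F\,\mathbb E_{d^\pi}h_s^2$. Averaging over $d^\pi$ gives
$$\mathbb E_{d^p}f=(1-\gamma)\mathbb E_\mu U\le(1-\gamma)\mathbb E_\mu\phi(U)\le(1+t)^2(x+y/t).$$
If $y=0$, let $t\to0$. Otherwise take $t=\sqrt y/(\sqrt x+\sqrt y)$. Then $x+y/t\le(\sqrt x+\sqrt y)^2$, so the right side is at most $(\sqrt x+2\sqrt y)^2$. ∎

## Appendix B: Proof of the Results in Section 3

On $\mathcal S_+$, the KL constraints force $q$ and $\pi$ to use only actions in the support of $p$. Neither policy can therefore leave $\mathcal S_+$, and we restrict attention to these states and actions.

Let $\psi_s(t)=\log\mathbb E_{a\sim p_s}e^{tA(s,a)}$ and $p^t_s(a)=p_s(a)e^{tA(s,a)-\psi_s(t)}$. Then $\psi_s(0)=\psi_s'(0)=0$, and $\psi_s''(t)=\mathrm{Var}_{p^t_s}A\le\sigma_k^2$. For $t\ge0$,
$$\mathrm{KL}(p^t_s,p_s)=\int_0^tr\psi_s''(r)\,dr,\qquad \mathrm{KL}(p_s,p^t_s)=\psi_s(t)=\int_0^t(t-r)\psi_s''(r)\,dr. \tag{11}$$

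### B.1 Proof of Proposition 1

The function $I(t)=D^p_{\rm KL}(p^t,p)$ is continuous and nondecreasing on $[0,\infty)$, with $I(0)=0$. As $t\to\infty$, $p^t_s$ tends to $p_s$ conditioned on its best actions.

If $I(\infty)\le\delta$, this limit is feasible and attains the largest possible objective at every state. Every maximizer is then greedy.

Otherwise, choose $\lambda>0$ with $I(\lambda)=\delta$. For any distribution $x$ on the support of $p_s$,
$$\lambda\,\mathbb E_xA(s,\cdot)=\mathrm{KL}(x,p_s)-\mathrm{KL}(x,p^\lambda_s)+\mathrm{KL}(p_s,p^\lambda_s). \tag{12}$$
Averaging over $d^p$ shows that $p^\lambda$ is the unique maximizer on $\mathcal S_+$. ∎

In particular, if $I(t)>\delta$, then the step is regular and $\lambda_k<t$.

### B.2 Proof of Lemmas 1 and 2

*Proof of Lemma 1.* Let $\theta=(u+v)/\sigma=\lambda_k+v/\sigma$. The Donsker–Varadhan inequality gives
$$-\theta\,\mathbb E_{\pi_s}A\le\eta+\log\mathbb E_{q_s}e^{-\theta A}=\eta+\psi_s(-v/\sigma)-\psi_s(\lambda_k)\le\eta+\frac{v^2}2-\mathrm{KL}(p_s,q_s).$$
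Average over $d^\pi$ and apply the PDL. ∎

*Proof of Lemma 2.* Let $f(s)=\mathrm{KL}(q_s,p_s)$, so that $\mathbb E_{d^p}f=\delta$ and $H\delta\le F$. We have $|\log(q_s/p_s)|\le2u$. This gives $f\le2u$, while (11) gives $f\le u^2/2$.

Lemma 6 gives $\mathbb E_{d^\pi}f\le(1+2u)z$. The triangle inequality through $q$ and the bound $h^2\le\mathrm{KL}$ give
$$\big(\mathbb E_{d^\pi}h^2(\pi_s,p_s)\big)^{1/2}\le\sqrt\eta+\sqrt z.$$
Lemma 7 now yields (6).

For the last claim, let $\sigma=HR_{\max}$. We use a total variance argument, as in Azar et al. (2013). For $t\in[0,\lambda_k]$ we have $p^t_s\le e^{2u}p_s$, so (11) gives $f(s)\le\frac12\lambda_k^2e^{2u}\,\mathbb E_{p_s}A^2$. Jensen's inequality applied to $Q^p=(1-\gamma)(HR)+\gamma PV^p$ gives
$$\mathbb E_{p_s}A^2=\mathbb E_{p_s}(Q^p)^2-V^p(s)^2\le(1-\gamma)\sigma^2+\gamma\,\mathbb E_p[V^p(s')^2]-V^p(s)^2 .$$
The discounted sum of the right side under $p$ telescopes to at most $\sigma^2$. Hence $F\le u^2e^{2u}/2$. ∎

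### B.3 Proof of Theorem 1

Let $\pi=\pi_{k+1}$ and $\eta=\delta_k$. After a greedy step, $q$ and $\pi$ use only actions with $A\ge0$. The PDL gives $J(q)\ge J(p)$ and $J(\pi)\ge J(p)$, which proves (i)–(iii) in this case. For these three parts we may therefore assume a regular step.

**Part (i).** We argue for any $\sigma\ge\sigma_k$. Lemma 2 gives $u\ge\sqrt{2\delta}$. In (5), drop $z$ and take $v=\sqrt{u^2+2\eta}-u$. The fraction then equals $v$, which is at most $\sqrt{2\delta+2\eta}-\sqrt{2\delta}$. This is the first bound.

Next take $v=(\sqrt{2\eta}-\sqrt{2\delta})_+$. Then $\eta-\nu+v^2/2=v(\sqrt{2\delta}+v)\le v(u+v)$, so
$$-G_k\le H\sigma(v+\nu X),\qquad X:=\frac{(\nu-z)_+}{\nu u}.$$
It remains to prove
$$X\le\min\{8\sqrt{m/\delta},\ 66\,m/\delta\}. \tag{13}$$
We may assume $z<\nu$, since otherwise $X=0$. Put $y=1-\sqrt{z/\delta}$ and $N=H\delta/m=\max\{\delta/\eta,H\delta\}$. We claim that
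$$X\le\frac{\min\{1,2y\}}u,\qquad y\sqrt N\le\sqrt{1+2u}-1+4\sqrt F. \tag{14}$$
The first inequality follows from $1-z/\nu\le1-z/\delta\le2y$. If $H\eta\le1$, the second follows from (6), $z\le\eta$ and $N=\delta/\eta$. If $H\eta>1$, it follows from $N=H\delta\le F$.

Using $F\le Hu^2/2$ in (14) gives $y\sqrt N\le4u\sqrt H$, and so $X\le8\sqrt{m/\delta}$. This proves (13) when $m\ge\delta/64$.

Using $F\le2Hu$ instead gives $y\sqrt N\le5\sqrt{2Hu}$, that is, $y^2\le50um/\delta$. When $m<\delta/64$, the inequalities $z\le\eta\le m$ imply $y\ge7/8$. Hence $X\le1/u\le66m/\delta$, which completes (13).

**Part (ii).** Take $\sigma=HR_{\max}$. Lemma 1 applied to the policy $q$ with radius zero gives $J(q)\ge J(p)$. By the chain rule, the laws of $(s_t,a_t)$ under $\pi$ and $q$ have KL divergence at most $(t+1)\eta$. The inequalities of Pinsker and Jensen give
$$-G_k\le R_{\max}\sum_t\gamma^t\sqrt{2(t+1)\eta}\le\sigma\sqrt{2H\eta}.$$
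Also $-G_k\le2\sigma$. These bounds prove (8) when $\eta>4\delta$, since then $\sqrt\eta\le2(\sqrt\eta-\sqrt\delta)$.

Suppose $\eta\le4\delta$. Then $N=H\delta/m\ge1/4$, so $\ell=\log(2+N)$ satisfies $N\ge e^\ell/9$. If $X>0$, using $F\le u^2e^{2u}/2$ in (14) gives $y\sqrt N\le4ue^u$. Therefore
$$X\le\min\{1/u,\ 24e^{u-\ell/2}\}\le36/\ell,$$
where the last step treats $u\ge\ell/4$ and $u<\ell/4$ separately. Together with (13), this gives $X\le102/(\delta/m+\ell)$. Taking $v=0$ in (5),
$$-\frac{G_k}\sigma\le\frac{H(\eta-\delta)_+}u+\frac{102H\nu}{\delta/m+\ell}.$$
It remains to bound the first term for $\delta<\eta\le4\delta$. Lemma 2 gives $2H\delta\le u^2e^{2u}$.

- If $H\delta\le1$, then $u\ge\min\{1,\sqrt{2H\delta}/e\}\ge\sqrt{H\delta}/2$. The term is at most $6\sqrt H(\sqrt\eta-\sqrt\delta)$.
- If $H\delta>1$, then $N=H\delta$ and $2+N\le\frac32u^2e^{2u}\le e^{4u}$, so $u\ge\ell/4$. Since $\delta/m\le1\le\ell$, the term is at most $24H\nu/(\delta/m+\ell)$.

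This proves (8).

**Part (iii).** Take $\sigma=\sigma_k$. Lemma 2 gives $F\le2Hu$ and $(1+2u)F\le\frac92Hu^2$. Hence
$$(\sqrt{1+2u}+4\sqrt F)^2\le1+2u+17\sqrt H\,u+32Hu\le\kappa_k .$$
If $z<\eta$, then (6) gives $\delta<\kappa_k\eta$, contrary to the hypothesis. So $z\ge\eta$, and (6) gives $z\ge\delta/\kappa_k$. Apply (5) with $v=0$.

**Part (iv).** For a regular step, the argument of (iii) applied to the policy $q$ with radius zero gives $J(q)-J(p)\ge H\delta/(\lambda_k\kappa_k)$. For a greedy step, $J(q)\ge J(p)$. As in Lemma 1 of Rengarajan et al. (2022), the PDL in the original MDP and Assumption 1 give
$$J(\pi)-J(q)\ge H\beta-2H\sigma_{k+1/2}\,\mathbb E_{d^\pi}\mathrm{TV}(\pi_s,\pi_{{\rm b},s})\ge H\beta-H\sigma_{k+1/2}\sqrt{2D_k}.$$
Adding the two bounds completes the proof. ∎

### B.4 Proof of Theorem 2

The upper bounds follow from Theorem 1.

For the lower bounds, suppose $D^{\max}_{\rm KL}(\pi,q)\le\eta$ and set $\pi_{\rm b}=\pi$. The minimum in (2) is then zero. Every minimizer agrees with $\pi$ on the states it visits, and so has return $J(\pi)$. It therefore suffices to exhibit a poor policy $\pi$ in the ball around $q$. This also shows that $W_A$ and $W_R$ are nondecreasing in $\eta$.

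In each instance below, $p$ and $q$ have full support. Replacing $\pi$ by $(1-t)\pi+tq$ and letting $t\downarrow0$ gives the same bounds with behavior policies of full support.

**Instance 1 ($\eta>\delta$).** Take one state with rewards $\pm1$, so $\sigma_k=1$. Let $p$ have mean reward $-x$, where $x=\sqrt{1-e^{-2\delta}}$. The uniform policy is a positive tilt of $p$ at divergence $-\frac12\log(1-x^2)=\delta$, so it equals $q$.

Let $\pi$ have mean reward $-y$, where $y=\sqrt{1-e^{-2\eta}}$. Then
$$\mathrm{KL}(\pi,q)=\sum_{n\ge1}\frac{y^{2n}}{2n(2n-1)}\le-\tfrac12\log(1-y^2)=\eta .$$
The loss is $H(y-x)$. The derivative of $r\mapsto\sqrt{1-e^{-r^2}}$ is at least $e^{-r^2}$ for $r>0$, so $W_A\ge e^{-2\eta}(\sqrt{2\eta}-\sqrt{2\delta})$.

**Instance 2 ($\eta\le\delta$).** Here TRPO spends its budget at a state that the guided policy avoids. Put
$$D=\frac{9\delta}m,\qquad\Lambda=D+\sqrt{2D},\qquad r=\frac1{1+e^{2\Lambda}},\qquad\theta=\frac{\sqrt\eta}2,\qquad\xi=\frac\theta\Lambda\le1 .$$
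The initial state $s_0$ has an action of reward zero that leads to $s_1$, and $p$ takes it with probability $\alpha=\eta/4$. It also has two self-loops with rewards $\pm\xi$, equally likely under $p$. The state $s_1$ has two self-loops with rewards $2(1-r)$ and $-2r$, taken with probabilities $r$ and $1-r$. Thus $V^p=0$, $A=R$, $\sigma_k=1$, and
$$d^p(s_1)=\frac{\gamma H\alpha}{1+\gamma H\alpha}\ge\frac m9 .$$
The distribution $p^\Lambda_{s_1}$ is uniform, with divergence $\log\cosh\Lambda$ from $p_{s_1}$. This exceeds $D$, because
$$\operatorname{arcosh}(e^D)=D+\log\big(1+\sqrt{1-e^{-2D}}\big)<\Lambda.$$
Hence $I(\Lambda)>\delta$ and $\lambda_k<\Lambda$.

Let $\pi=q$ at $s_1$. At $s_0$, let $\pi$ never leave, and let it choose the rewards $\pm\xi$ with probabilities proportional to $e^{\mp\theta}$. The policy $q$ leaves with probability at most $\alpha$. Since $(\log\cosh)''\le1$,
$$\mathrm{KL}(\pi_{s_0},q_{s_0})\le-\log(1-\alpha)+\tfrac12(\theta+\lambda_k\xi)^2\le\eta/3+\eta/2 .$$
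The loss is $H\xi\tanh\theta\ge0.225H\eta/\Lambda$. As $\Lambda\le13.25\max\{\delta/m,\sqrt{\delta/m}\}$, we get $W_A\ge\Psi/60$.

**Conclusion for $W_A$.** Instance 2 covers $\eta\le\delta$. For $\eta>\delta$,
$$\Psi(\delta,\eta)=\sqrt{\delta\min\{1,H\eta\}}\le\Psi(\delta,\delta)+\sqrt\eta-\sqrt\delta .$$
The two instances and monotonicity in $\eta$ give $L_A\le\big((1+2^{-1/2})e^2+60\big)W_A\le73W_A$.

**Instance 3 ($\eta\le\delta$).** Put
$$\Lambda=240\Big(\frac\delta m+\log\Big(2+\frac{H\delta}m\Big)\Big),\qquad r=\frac14\min\Big\{\frac1H,e^{-\Lambda}\Big\},$$
$$\xi=\min\Big\{\frac1\Lambda,\frac1{H\eta}\Big\},\qquad\alpha=\frac m{6H}\le\frac\eta6 .$$
There are two absorbing states $w_\pm$ with rewards $\pm1$, and two states $s_0,s_1$ with reward zero. The initial state $s_0$ has three actions:

- *leave*, which has $p$-probability $\alpha$ and leads to $s_1$;
- *bet*, which has $p$-probability $\eta/6$, leads to $w_+$ with probability $\xi$, and otherwise remains at $s_0$;
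- *stay*, a self-loop.

At $s_1$, one action leads to $w_+$ and one to $w_-$, each with $p$-probability $r$, and the third is a self-loop. Thus $V^p(s_1)=0$, and the advantages at $s_1$ are $\pm\gamma H$ and $0$. The flow equations give
$$d^p(s_0)=\frac1{1+\gamma H(\alpha+\xi\eta/6)}\ge\frac34,\qquad d^p(s_1)=\frac{\gamma H\alpha\,d^p(s_0)}{1+2\gamma Hr}\ge\frac m{24}.$$

Let $t=\Lambda/(\gamma H)$. The normalizer of $p^t_{s_1}$ is at most $5/4$, so $p^t_{s_1}$ moves to $w_+$ with probability $x\ge\frac15\min\{e^\Lambda/H,1\}$. Its divergence from $p_{s_1}$ is at least $x\log(x/r)-x\ge x\Lambda/2$. Therefore
$$I(t)\ge\frac{m\Lambda}{240}\min\{e^\Lambda/H,1\}>\delta,$$
where we used $\Lambda>240\max\{1,\delta/m\}$ and $e^\Lambda>H\delta/m$. Hence $\lambda_k<t$.

The return of $p$ is
$$J(p)=\gamma H^2d^p(s_0)\,\frac{\xi\eta}6\ge\frac H{16}\min\{1,H\eta/\Lambda\}.$$
In particular $V^p(s_0)\ge0$, so $Q^p(s_0,\text{leave})\le Q^p(s_0,\text{stay})$ and $Q^p(s_0,\text{bet})\le Q^p(s_0,\text{stay})+\gamma H\xi$. Since $\lambda_k\gamma H\xi\le1$ and $p_{s_0}(\text{stay})\ge2/3$,
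$$1/q_{s_0}(\text{stay})\le1+(1+e)\eta/4\le1+\eta .$$
The policy that always stays at $s_0$, and equals $q$ elsewhere, is therefore in the ball. Its return is zero, so $W_R\ge L_R/3840$.

**Instance 4 ($\delta<\eta\le1/(16H)$).** The states are $s=\pm1$, the reward is $s$, and $\mu$ is uniform. The actions are to stay or to switch, and $p$ switches with probability $\alpha=1/H$. Then $V^p(s)=sH/(1+2\gamma)$. Switching changes $Q^p$ by $-sB$, where $B=2\gamma H/(1+2\gamma)\ge H/2$.

Let $\pi^{(t)}=p^{t/B}$, which multiplies the odds of switching at $s$ by $e^{-st}$. Put $\varphi(t)=\log(1-\alpha+\alpha e^t)$ and $w=\varphi''(0)\in[\frac1{2H},\frac1H]$. Since $|(\log\varphi'')'|\le1$, Taylor's theorem gives, for $|t|,|t'|\le T$,
$$\tfrac12e^{-T}w(t-t')^2\le\mathrm{KL}(\pi^{(t)}_s,\pi^{(t')}_s)\le\tfrac12e^{T}w(t-t')^2 .$$
Let $x=\sqrt{2\delta/w}$ and $y=\sqrt{2\eta/w}$, so $x<y\le1/2$. As $(1+x)^2e^{-x-x^2}>1$, the lower estimate shows that $q=\pi^{(\tau)}$ with $0<\tau<x+x^2$. The upper estimate with $T=2y$ shows that $\pi^{(-\theta)}$ lies in the ball, where
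$$\theta=ye^{-y}-\tau\ge y-x-2y^2\ge\sqrt{2H}(\sqrt\eta-\sqrt\delta)-8H\eta .$$
If $\theta>0$, this policy moves both switching probabilities of $p$ in the harmful direction by at least $w\theta e^{-1/2}$. By the PDL it loses at least $HBw\theta e^{-1/2}\ge H\theta/7$. Since $W_R>0$ by Instance 3, in all cases
$$7W_R\ge\sqrt{2H}(\sqrt\eta-\sqrt\delta)-8H\eta. \tag{15}$$

**Conclusion for $W_R$.** Instance 3 covers $\eta\le\delta$. Let $\eta>\delta$ and $Y=\sqrt H(\sqrt\eta-\sqrt\delta)$, so that $L_R\le\min\{1,Y+2H\delta\}$. Write $\gtrsim$ for inequality up to a universal positive factor. Since $L_R(\delta,\delta)\ge\frac13\min\{1,H\delta\}$, monotonicity in $\eta$ gives $W_R\gtrsim\min\{1,H\delta\}$.

Let $c_0=1/1024$. If $H\eta\le c_0$, then
$$8H\eta\le16Y^2+16H\delta\le Y/2+16H\delta.$$
Together with (15) and $W_R\gtrsim H\delta$, this gives $W_R\gtrsim Y$.

If $H\eta>c_0$, then $W_R\gtrsim1$. This is immediate when $H\delta\ge c_0/4$, and otherwise follows from the previous case at radius $c_0/H$. Thus $W_R\gtrsim L_R$ throughout. ∎

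## Appendix C: Proof of the Results in Section 4

### C.1 Proof of Lemma 3

Let $\pi=\pi_{k+1}$ and
$$U(s)=\mathbb E_\pi\Big[\sum_t\gamma^t\mathrm{KL}(\pi_{s_t},\pi_{{\rm b},s_t})\,\Big|\,s_0=s\Big]\in[0,H\log(1/b)].$$
The objective in (2) equals $(1-\gamma)\mathbb E_\mu U$. At each state, $\pi_s$ must minimize
$$\mathrm{KL}(x,\pi_{{\rm b},s})+\gamma\,\mathbb E_{a\sim x}(PU)(s,a)\quad\text{subject to}\quad\mathrm{KL}(x,q_s)\le\delta_k .$$
Otherwise, replacing $\pi_s$ by a better feasible $x$ would decrease $U$ weakly everywhere and strictly at $s$. This is impossible because $\mu(s)>0$.

Up to a constant, the expression above is $\mathrm{KL}(x,\zeta)$, where $\zeta(a)\propto\pi_{{\rm b},s}(a)e^{-\gamma(PU)(s,a)}$. The normalizer of $\zeta$ is at most one, so $\zeta\ge b^{1+\gamma H}=b^H$.

The problem is convex on the support of $q_s$, and $q_s$ is strictly feasible. Lagrange duality gives $\pi_s\propto\zeta^tq_s^{1-t}$ on that support, for some $t\in(0,1]$. By Hölder's inequality this normalizer is also at most one. Hence $\pi_s(a)\ge\min\{q_s(a),b^H\}$.

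If $\pi_s(a)<q_s(a)$, it follows that $\pi_s(a)\ge b^H$. Pinsker's inequality gives $q_s(a)-\pi_s(a)\le\sqrt\eta$, so $q_s(a)/\pi_s(a)\le e^\omega$. ∎

### C.2 Proof of Lemma 4

We may assume that $x$ is supported on the support of $p$. Let $j(r,t)=r\log(r/t)-r+t\ge0$. This function is homogeneous, and each KL divergence is a sum of its values. It suffices to show that
$$j(r,t)+j(t,1)\ge c\,j(1,t)\qquad\text{for all }r\ge c,\ t>0 .$$
We have $j(t,1)=\int_1^t\log w\,dw$ and $j(1,t)=\int_1^t(1-1/w)\,dw$. For $w\ge1$, $\log w\ge1-1/w\ge0$. For $c\le w\le1$, $-\log w\ge1-w\ge c(1/w-1)$. Thus $j(t,1)\ge c\,j(1,t)$ for $t\ge c$.

For $t<c$ we have $j(r,t)\ge j(c,t)$. The function $t\mapsto j(c,t)+j(t,1)-c\,j(1,t)$ has derivative $1-c+\log t\le0$ on $(0,c]$, and is nonnegative at $t=c$. It is therefore nonnegative on $(0,c]$. ∎

### C.3 Proof of Theorem 3

We may assume $\sigma>0$. Every policy satisfies $d^\pi\ge\mu/H$, so $d^{\pi^\star}\le Md^\pi$. The PDL gives $\Delta_0\le2H\sigma$.

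**The first greedy step.** By Proposition 1 and Lemma 3, the iterates have full support until a greedy step occurs. Suppose the first one is at time $k$, and let $\mathcal G_s=\arg\max_aA(s,a)$. Then
$$\max_aA(s,a)\le2\sigma\big(1-p_s(\mathcal G_s)\big)\le2\sigma\log\frac1{p_s(\mathcal G_s)}\le2\sigma\,\mathrm{KL}(q_s,p_s).$$
The PDL and the constraint in (1) give
$$\Delta_k\le2H\sigma M\delta. \tag{16}$$

**The potential.** Suppose steps $0,\dots,k$ are regular, and put $u_k=\lambda_k\sigma$. The form of $q$, the PDL and Lemma 3 give
$$\Phi_{k+1}\le\Phi_k-\frac{\lambda_k\Delta_k}H+D^{\pi^\star}_{\rm KL}(p,q)+\omega. \tag{17}$$
By Lemma 6, $D^{\pi^\star}_{\rm KL}(p,q)\le M(1+2u_k)\delta$.

Let $\mathcal E=\min_{k<K}\Delta_k/(H\sigma)-2M\delta$. If $\mathcal E>0$, then (16) shows that the first $K$ steps are regular. Summing (17) and using $\Phi_K\ge0$,
$$\mathcal E\sum_{k<K}u_k\le\Phi_0+K(M\delta+\omega). \tag{18}$$

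**Part (i).** Greedy steps have $G_k\ge0$. For a regular step, put $\pi=\pi_{k+1}$. Identity (12) and Lemmas 3 and 4 give
$$\lambda_k\,\mathbb E_{\pi_s}A\ge e^{-\omega}\,\mathrm{KL}(q_s,p_s)-\eta .$$
Pinsker's inequality gives $\mathbb E_{d^p}\mathrm{TV}(\pi_s,p_s)\le\sqrt{\eta/2}+\sqrt{\delta/2}\le\sqrt{2\delta}$. By Lemma 5,
$$d^p(s)\le d^\pi(s)+H\sqrt{2\delta}\le\big(1+H^2\sqrt{2\delta}/\mu_{\min}\big)d^\pi(s).$$
The PDL now yields
$$G_k\ge H(\chi\delta-\eta)/\lambda_k>0. \tag{19}$$
This proves monotonicity, and hence (9) when $\mathcal E\le0$.

If $\mathcal E>0$, then (19) and $\sum_{k<K}G_k\le2H\sigma$ give $\sum_{k<K}1/u_k\le2/(\chi\delta-\eta)$. By Cauchy–Schwarz, $\sum_{k<K}u_k\ge K^2(\chi\delta-\eta)/2$. Substituting in (18) proves (9).

Now assume $2H^2R_{\max}M\delta<\mu_{\min}\Gamma$. If a greedy step occurs, then at the first one (16) gives $\|V^{\pi^\star}-V^p\|_\infty\le\Delta_k/\mu_{\min}<\Gamma$. Every $a\in\mathcal G_s$ satisfies
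$$Q^{\pi^\star}(s,a)\ge Q^p(s,a)\ge V^p(s)>V^{\pi^\star}(s)-\Gamma,$$
and is therefore optimal. The KL constraints keep all later iterates supported on these actions, so those iterates are optimal.

If every step is regular, then $G_k\to0$, and (19) gives $\lambda_k\to\infty$. Lemma 1 with $v=0$ gives
$$D^{\pi^\star}_{\rm KL}(p,q)\le Mz\le M(\eta+\lambda_kG_k/H).$$
Thus (17) becomes
$$\Phi_{k+1}\le\Phi_k-\frac{\lambda_k}H(\Delta_k-MG_k)+M\eta+\omega .$$
A positive limit of $\Delta_k$ would force $\Phi_k\to-\infty$. Hence $\Delta_k\to0$.

**Part (ii).** We may assume $\mathcal E>0$. Let $u_*=\delta/(306H\eta)$.

If $u_k\le u_*$, then $\kappa_k\le1+\delta/(6\eta)\le\delta/(2\eta)$, and Theorem 1(iii) gives $G_k\ge H\sigma\eta/u_k$. If $u_k>u_*$, Lemma 1 gives $G_k\ge-H\sigma\eta/u_*$. Since $1/x\ge6-9x$ for $x>0$, in both cases
$$G_k\ge\frac{H\sigma\eta}{u_*}\Big(6-\frac{9u_k}{u_*}\Big).$$
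If $\sum_{k<K}u_k\le Ku_*/3$, the total gain would be at least $3KH\sigma\eta/u_*\ge918H\sigma$, which exceeds $\Delta_0$. Therefore $\sum_{k<K}u_k>K\delta/(918H\eta)$, and (18) gives (10). ∎

### C.4 Proof of Corollary 1

For $\rho<1$, both conditions of Theorem 3(i) hold with $\eta=\rho\delta$ once $\delta$ is small enough.

For $\rho\ge1$, take one state with rewards $\pm1$. Let $\pi_0=\pi_{\rm b}$ choose the reward $+1$ with probability $1/4$, and let $\delta<\frac12\log\frac43$. The first step is regular, and $q$ chooses the reward $+1$ with probability less than $1/2$. The variance $\psi''$ is therefore increasing on $[0,\lambda_0]$. By (11),
$$\mathrm{KL}(\pi_{\rm b},q)\le\mathrm{KL}(q,\pi_{\rm b})=\delta\le\rho\delta .$$
So $\pi_{\rm b}$ is feasible in (2), and $\pi_1=\pi_{\rm b}$. The claim follows by induction. ∎
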